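# A mountain pass formula for the least stabilizing gain of parabolic systems with translation symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trélat, Wang and Xu showed that a weak observability inequality decides which decay rates can be reached by feedback. We ask how small the feedback can be. For a bounded control operator and a semigroup that is norm continuous for $t>0$, on complex separable Hilbert spaces, we bound the norm of the feedback from below by a mountain pass level of an explicit function of the spectral parameter. We then prove that this bound is exact under a non-compactness assumption, which holds for systems that are translation invariant or periodic in an unbounded direction. For these systems we obtain the best decay rate under any constraint on the gain. The generator need not be normal, and the system need not be controllable.

## 1 Introduction and main results

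Throughout, $X$ and $U$ are nonzero complex separable Hilbert spaces, $A$ generates a $C_0$ semigroup $(S(t))_{t\ge0}$ on $X$, and $B\in L(U,X)$. We study the system
$$\dot y(t)=Ay(t)+Bu(t).\tag{1}$$
The *gain* of a feedback $K\in L(X,U)$ is its norm, and $\omega_K$ is the growth bound of the semigroup generated by $A+BK$.

The main theorem of Trélat, Wang and Xu [14], applied to $A-\omega$, says that a feedback with $\omega_K<\omega$ exists exactly when there are $T>0$, $C>0$ and $\alpha\in(0,e^{\omega T})$ such that
$$\|S(T)^*\psi\|\le C\|B^*S(T-\cdot)^*\psi\|_{L^2(0,T;U)}+\alpha\|\psi\|\qquad\forall\psi\in X.\tag{2}$$
This identifies the best decay rate $\omega^*=\inf_K\omega_K$, where feedbacks of any size are allowed. Inequality (2) has since been used to characterize complete stabilizability [10] and stabilizing sets in the whole space [9], and to build feedback laws [11]. Explicit constructions such as [16] give upper bounds on the gain. The best overshoot is studied in finite dimension in [13], with no constraint on the gain. To our knowledge, the least gain
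$$\kappa^*(\omega)=\inf\{\|K\|\mid \omega_K<\omega\}$$
has not been characterized for general control operators. The problem is not convex, and its finite-dimensional analogue with bounds on the entries of $K$ is NP-hard [5].

In this paper we determine how far the theorem of [14] can be strengthened by restricting the gain. For semigroups that are norm continuous for $t>0$, we prove that $\kappa^*(\omega)\ge m(\omega)$. Roughly speaking, $m(\omega)$ is the gain needed to place *one eigenvalue at a time* along paths leading from the spectrum of $A$ to the line $\operatorname{Re}z=\omega$. Our main result is that, for a class containing the translation invariant and periodic systems, any larger gain suffices to move *the whole spectrum* across that line, as soon as (2) holds.

### 1.1 Statement of the main results

We write $R(z)=(z-A)^{-1}$ and $\Pi_\omega=\{z\in\mathbb C\mid\operatorname{Re}z\ge\omega\}$. Two assumptions will be used.

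- **(A1)** The map $t\mapsto S(t)$ is norm continuous on $(0,+\infty)$.

  This holds for analytic semigroups. It is preserved by bounded perturbations, and it implies that the growth bound equals the spectral bound. It also implies that, for every $\omega$, the set $\sigma(A)\cap\Pi_\omega$ is compact and $\|R(z)\|\to0$ as $z\to\infty$ in $\Pi_\omega$ (see [6, Sections II.4, III.1, IV.3]).

- **(A2)** For some $z_0\notin\sigma(A)$, the unital $C^*$-algebra generated by $R(z_0)$ and $BB^*$ contains no nonzero compact operator.

  This holds if $R(z_0)$ and $BB^*$ commute with unitary operators $\tau_n$ that tend weakly to $0$, for instance translations by multiples of a period. Indeed, a compact element $Q$ of the algebra then satisfies $\|Qx\|=\|Q\tau_nx\|\to0$ for every $x$.

With the convention $\inf\emptyset=+\infty$, set
$$\gamma_r(z)=\inf\{\|u\|\mid v\in D(A),\ \|v\|=1,\ (z-A)v=Bu\},$$
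$$\gamma_l(z)=\inf\{\|(\bar z-A^*)\psi\|\mid\psi\in D(A^*),\ \|B^*\psi\|=1\},$$
and $\gamma=\max(\gamma_r,\gamma_l)$. The numbers $\gamma_r(z)$ and $\gamma_l(z)$ are the least gains needed to create a right, respectively a left, eigenvector of $A+BK$ at $z$. Taking $v=R(z)Bu$ and $\psi=R(z)^*\varphi$, we see that
$$\gamma_r(z)=\gamma_l(z)=\|R(z)B\|^{-1}\qquad\text{if }z\notin\sigma(A).\tag{3}$$
We define the mountain pass level
$$m(\omega)=\sup_{\lambda\in\sigma(A)\cap\Pi_\omega}\ \inf_{c}\ \sup_{z\in c}\gamma(z),\tag{4}$$
where $c$ runs over the paths in $\Pi_\omega$ from $\lambda$ to the line $\partial\Pi_\omega$. If $\sigma(A)\cap\Pi_\omega$ is empty, we set $m(\omega)=0$.

**Lower bound on the gain.**

**Theorem 1.** *Assume (A1). If $\omega_K<\omega$, then $\|K\|\ge m(\omega)$.*

**Characterization of stabilizability under a gain constraint.**

**Theorem 2.** *Assume (A1) and (A2). For $\omega\in\mathbb R$ and $\kappa>0$, the following are equivalent:*

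- *There is $K\in L(X,U)$ with $\|K\|<\kappa$ and $\omega_K<\omega$.*
- *Inequality (2) holds for some $T>0$, $C>0$ and $\alpha\in(0,e^{\omega T})$, and $m(\omega)<\kappa$.*

*Consequently $\kappa^*(\omega)=m(\omega)$ for every $\omega>\omega^*$, and*
$$\inf_{\|K\|<\kappa}\omega_K=\inf\{\omega>\omega^*\mid m(\omega)<\kappa\}.$$

**Remark 1** (Closest earlier work). When $A$ is bounded and $B=\mathrm{id}$, the number $\kappa^*(\omega)$ is the distance from $A$ to a similarity invariant set of operators. Closures of such sets were described by Apostol, Foiaş and Voiculescu [2] and by Apostol and Morrel [3]. Distance formulas are developed in [1], and we claim no novelty in that case. We borrow from this theory the two obstructions behind Theorem 1, namely Riesz projections and the index. We also borrow the idea of enlarging the spectrum before removing it. The sublevel sets of (3) are the spectral value sets of robust stability theory [7].

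Here the perturbation must have the form $BK$, the generator is unbounded, and the spectrum to be moved may be connected to a part that no feedback can move. Propositions 1 and 2 below deal with these difficulties.

**Remark 2** (Selfadjoint generators). Let $A$ be selfadjoint, let $s=\max\sigma(A)$, and let $\omega^*<\omega\le s$. Then $\gamma=0$ on $\sigma(A)\cap\Pi_\omega$ by Lemma 1 below, and $\|R(x+iy)B\|\le\|R(x)B\|$ for real $x\notin\sigma(A)$. Hence real segments are optimal paths and, with $\sup\emptyset=0$,
$$m(\omega)=\sup\{\|R(x)B\|^{-1}\mid x\in[\omega,s]\setminus\sigma(A)\}.$$
For instance, suppose that $B=\mathrm{id}$ and that $\sigma(A)=\{s-2nb\mid n\ge0\}$, with $b>0$ and infinite multiplicities. This is the case for a shifted heat equation in the plane with constant magnetic field $b$. Then $\kappa^*(\omega)=\min(s-\omega,b)$. The best decay rate with gain below $\kappa$ is thus $s-\kappa$ for $\kappa\le b$, and $-\infty$ for $\kappa>b$.

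**Remark 3** (Role of the index). The function $\gamma$ need not vanish on the spectrum. Consider the lattice system
$$\dot y_{j,k}=sy_{j,k}+\rho y_{j-1,k}+u_{j,k},\qquad s\in\mathbb R,\ \rho>0,$$
on $\ell^2(\mathbb Z^2)$, or on the half-lattice $j\ge0$ with $y_{-1,k}=0$. In both cases $\gamma(z)=\big||z-s|-\rho\big|$. The spectrum is the circle $|z-s|=\rho$ in the first case and the closed disc in the second. For $\omega\le s$, Theorem 2 gives respectively
$$\kappa^*(\omega)=\max(0,s-\rho-\omega)\qquad\text{and}\qquad\kappa^*(\omega)=\max(\rho,s-\rho-\omega).$$

**Remark 4.** Assumption (A2) cannot be dropped. For $X=U=\mathbb C^2$, $A=\operatorname{diag}(3,1)$ and $B=\mathrm{id}$, we have $m(0)=1$. But $\omega_K<0$ forces $\operatorname{Re}\operatorname{tr}K<-4$, hence $\|K\|>2$.

### 1.2 An example

Consider a heat equation driven through an unstable actuator,
$$y_t=\triangle y+w,\qquad w_t=3w+u\qquad\text{in }\mathbb R^d,$$
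with $X=L^2(\mathbb R^d)\times L^2(\mathbb R^d)$ and $U=L^2(\mathbb R^d)$. For every $\omega\le0$:

- The least gain is $\kappa^*(\omega)=\sqrt2$. No smaller gain stabilizes the system, and any larger gain allows every decay rate.
- A translation invariant feedback with $\omega_K<\omega$ has gain at least $3-\omega$.

To see this, note that (A1) and (A2) hold and that $\sigma(A)=(-\infty,0]\cup\{3\}$. A translation invariant feedback is a Fourier multiplier $(k_1,k_2)$, and the closed loop has symbol
$$\begin{pmatrix}-|\xi|^2&1\\k_1(\xi)&3+k_2(\xi)\end{pmatrix}.$$
One eigenvalue is $3+k_2(\xi)+O(|\xi|^{-2})$ as $\xi\to\infty$, which gives the second item.

Given $\Lambda>0$, place both eigenvalues at $-\Lambda$ when $|\xi|^2\le\Lambda$, and take $(k_1,k_2)=(0,-3-\Lambda)$ otherwise. This bounded feedback has $\omega_K\le-\Lambda$, so $\omega^*=-\infty$. With $\delta(z)=\operatorname{dist}(z,(-\infty,0])$, formula (3) and the continuity of $\gamma$ (Lemma 1) give
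$$\gamma(z)=\frac{|z-3|\,\delta(z)}{\sqrt{1+\delta(z)^2}}.$$
On each vertical line, $\gamma$ is smallest at the real point. Hence
$$m(\omega)=\max_{0\le x\le3}\frac{x(3-x)}{\sqrt{1+x^2}}.$$
The derivative has the sign of $3-2x-x^3$, so the maximum is $\sqrt2$, reached at $x=1$. Theorem 2 gives the first item.

Nearly optimal feedbacks must therefore break the symmetry of the system. This contrasts with the performance criteria considered in [4], for which translation invariant controllers suffice.

### 1.3 Extensions, further comments and open problems

**Overshoot.** Our construction gives no bound on the constant in the exponential estimate of the closed loop. It would be interesting to know how the best constant behaves as the gain decreases to $m(\omega)$.

**Bounded domains.** When $A$ has compact resolvent, (A2) fails. Theorem 1 still applies, but we have no formula for $\kappa^*(\omega)$.

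**Hyperbolic equations.** Without (A1), the spectrum may be unbounded in vertical strips and need not determine the growth bound. We do not know how (4) should then be modified.

**Real feedbacks.** The proof uses complex scalars. We do not claim that a real system admits real feedbacks with the same gain.

## 2 Proofs

We assume (A1) from now on. We prove Theorem 1 first. We then prove Theorem 2 for a countable sum of copies of (1), and use (A2) only at the end, to return to a single copy.

We use the following standard fact. Let $\Sigma\subset\Pi_\omega$ be compact, and suppose that the component of a point $\lambda$ in $\Sigma$ misses $\partial\Pi_\omega$. Then $\lambda$ lies in a bounded open set $O$ with piecewise smooth boundary such that
$$\overline O\subset\Pi_\omega\setminus\partial\Pi_\omega,\qquad\partial O\cap\Sigma=\emptyset.\tag{5}$$
Indeed, a component of a compact set is the intersection of the relatively open and closed subsets containing it.

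### 2.1 The lower bound

**Lemma 1.** *The function $\gamma$ is continuous from $\{\operatorname{Re}z>\omega^*\}$ to $[0,+\infty]$. Locally uniformly in this half-plane,*
$$\|\psi\|\le C\big(\|(\bar z-A^*)\psi\|+\|B^*\psi\|\big)\qquad\forall\psi\in D(A^*).\tag{6}$$
*If $\operatorname{Re}z>\omega^*$ and $\|K\|<\gamma_r(z)$, then $z-A-BK$ is bounded below. If instead $\|K\|<\gamma_l(z)$, then its adjoint is bounded below.*

*Proof.* Choose $K_0$ with $\omega_{K_0}<\operatorname{Re}z$, and set $R_0(z)=(z-A-BK_0)^{-1}$. Inequality (6) follows from
$$\psi=R_0(z)^*\big((\bar z-A^*)\psi-K_0^*B^*\psi\big).$$
The solutions of $(z-A)v=Bu$ are the pairs $v=R_0(z)Bw$, $u=w+K_0v$, with $w\in U$. For $\|w\|=1$, the point $(\|v\|,\|u\|)$ stays away from the origin and is locally Lipschitz in $z$, uniformly in $w$. The infimum of its polar angle is $\arctan\gamma_r(z)$, which is therefore continuous. By (6), the same argument applies to the points $(\|B^*\psi\|,\|(\bar z-A^*)\psi\|)$ with $\|\psi\|=1$, and shows that $\gamma_l$ is continuous.

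Suppose that $\|v_n\|=1$ and $e_n=(z-A-BK)v_n\to0$. With $g_n=R_0(z)e_n\to0$, we have
$$(z-A)(v_n-g_n)=B(Kv_n-K_0g_n),$$
so $\gamma_r(z)\le\|K\|$. Suppose next that $\|\psi_n\|=1$ and $(\bar z-A^*)\psi_n-K^*B^*\psi_n\to0$. Then $\liminf\|B^*\psi_n\|>0$ by (6), so $\gamma_l(z)\le\|K\|$. ∎

By (3) and (A1), $\gamma$ tends to $+\infty$ at infinity in $\Pi_\omega$. For $\omega>\omega^*$, its sublevel sets in $\Pi_\omega$ are therefore compact.

*Proof of Theorem 1.* We have $\omega>\omega^*$. Let $\Gamma=\{z\in\Pi_\omega\mid\gamma(z)\le\|K\|\}$ and take $z\in\Pi_\omega\setminus\Gamma$. By Lemma 1, the operators
$$z-A-tBK:D(A)\to X,\qquad0\le t\le1,$$
are either all injective with closed range, or all surjective. Their index does not depend on $t$, and it vanishes at $t=1$. Hence they are all invertible. Thus $\sigma(A+tBK)\cap\Pi_\omega\subset\Gamma$ for $0\le t\le1$.

Let $\lambda\in\sigma(A)\cap\Pi_\omega$, and suppose that its component in $\Gamma$ misses $\partial\Pi_\omega$. Take $O$ as in (5), with $\Sigma=\Gamma$. The Riesz projection of $A+tBK$ associated with $O$ is norm continuous in $t$. It is nonzero at $t=0$ and zero at $t=1$, which is impossible.

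So this component meets $\partial\Pi_\omega$. For every $\kappa>\|K\|$, it lies in a component of the relatively open set $\{z\in\Pi_\omega\mid\gamma(z)<\kappa\}$, and such a component is path connected. Hence $m(\omega)\le\kappa$. ∎

### 2.2 Producing perturbations by feedback

We write $\cong$ for similarity by a bounded invertible operator.

**Lemma 2.** *Consider a system on a Hilbert space $X_0\oplus Y$ with generator $\mathcal A=Z\oplus N$ and bounded control operator $\mathcal B=(B_0,B_1)$. Assume that $N$ is bounded and that the best decay rate of the system is less than $\min\operatorname{Re}\sigma(N)$. There is $C>0$ such that the following holds whenever $N'-N\in L(Y)$ and $G\in L(Y,X_0)$ are small enough.*

*(a) Some feedback of gain at most $C\|N'-N\|$ makes the closed loop similar to $Z\oplus N'$.*

*(b) If $B_1$ is onto and $H\in L(X_0,Y)$, some feedback of gain at most $C(\|N'-N\|+\|G\|+\|H\|)$ makes the closed loop similar to*
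$$\begin{pmatrix}Z+E&G\\H&N'\end{pmatrix},\qquad\text{where }\|E\|\le C\|H\|.$$
*In both cases the similarity and its inverse have norm at most $2$.*

*Proof.* Choose $K_0$ and $a$ such that the growth bound of $\mathcal A_0=\mathcal A+\mathcal BK_0$ is less than $a$, and $a<\min\operatorname{Re}\sigma(N)$. Then $\|e^{-tN'}\|\le Ce^{-at}$ for $t\ge0$, uniformly for $N'$ near $N$. Set $\Delta=(G,N'-N)\in L(Y,X_0\oplus Y)$ and
$$\Xi=(\Xi_0,\Xi_1)=-\int_0^\infty e^{t\mathcal A_0}\Delta e^{-tN'}\,dt.$$
This operator maps $Y$ into $D(\mathcal A)$. It satisfies $\mathcal A_0\Xi-\Xi N'=\Delta$ and $\|\Xi\|\le C\|\Delta\|\le1/2$. Hence
$$V(x,\xi)=(x+\Xi_0\xi,\ \xi+\Xi_1\xi)$$
is invertible and maps $D(\mathcal A)$ onto itself.

In case (a), take $G$, $H$, $F$ and $E$ to be zero. In case (b), let $B_1^+$ be a bounded right inverse of $B_1$, and set
$$F=B_1^+(\mathrm{id}+\Xi_1)H,\qquad E=B_0F-\Xi_0H.$$
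Define $K$ by $KV(x,\xi)=Fx+K_0\Xi\xi$. For $\xi\in Y$ and $x\in D(Z)$,
$$(\mathcal A+\mathcal BK)V(0,\xi)=(0,N\xi)+\Xi N'\xi+\Delta\xi=V(G\xi,N'\xi),$$
$$(\mathcal A+\mathcal BK)V(x,0)=(Zx+B_0Fx,\ B_1Fx)=V((Z+E)x,Hx).$$
The norm bounds follow from the definitions. ∎

We denote by $(A^{(\infty)},B^{(\infty)})$ the orthogonal sum of countably many copies of $(A,B)$. Every system below is obtained from one of these two by feedbacks and similarities. It therefore satisfies (A1) and has best decay rate at most $\omega^*$. So Lemma 2 applies to any bounded direct summand whose spectrum lies in $\{\operatorname{Re}z>\omega^*\}$.

### 2.3 Enlarging the spectrum

In this subsection and the next, we fix $\omega_0>\omega^*$ and write $\Pi=\Pi_{\omega_0}$. We assume that $\sigma(A)\cap\Pi\ne\emptyset$ and $m(\omega_0)<\kappa$.

**Proposition 1.** *There are a finite union $W$ of open discs and a feedback of gain less than $\kappa$ for $(A^{(\infty)},B^{(\infty)})$ with the following properties. The resulting system is similar to a system $(Z\oplus N,(B_0,B_1))$ on $X_0\oplus\ell^2$, and:*

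1. *$\overline W\subset\{\operatorname{Re}z>\omega^*\}$, and every component of $\overline W$ meets $\partial\Pi$;*
2. *$N$ is diagonal, $\sigma(N)=\overline W$, and every eigenvalue of $N$ has infinite multiplicity;*
3. *$\sigma(Z)\cap\Pi\subset W$;*
4. *$B_1$ is onto.*

Creating one eigenvalue by feedback may create others. Property 3 requires that these be covered by $W$ too, and this is the purpose of Steps 3 and 4 of the proof.

*Proof.* Fix $\kappa_0\in(m(\omega_0),\kappa)$ and let $\Gamma=\{z\in\Pi\mid\gamma(z)\le\kappa_0\}$. Every point of $\sigma(A)\cap\Pi$ satisfies $\gamma<\kappa_0$ and is joined to $\partial\Pi$ by a path in $\Gamma$.

*Step 1: the spectrum outside $\Gamma$.* The closure of $\Pi\setminus\Gamma$ lies in the resolvent set of $A$, and all large $z\in\Pi$ lie in one component of that set. By compactness, only finitely many components of the resolvent set meet $\Pi\setminus\Gamma$. Pick a point $w_l\in\Pi\setminus\Gamma$ in each of them. Decreasing $\kappa$, we may assume that $\kappa_0<\kappa\le\min_l\gamma(w_l)$.

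If $K$ has finite rank and $\|K\|<\kappa$, then $\mathrm{id}-KR(w_l)B$ is invertible by (3). By the analytic Fredholm theorem, every point of $\sigma(A+BK)\cap(\Pi\setminus\Gamma)$ is then an isolated eigenvalue of finite algebraic multiplicity.

*Step 2: discs covering $\Gamma$.* Let $\zeta\in\Gamma$. Since $\gamma(\zeta)<\kappa$, there are $v$, $u$ and $\psi$ such that, with $\varphi=(\bar\zeta-A^*)\psi$,
$$(\zeta-A)v=Bu,\qquad\|u\|<\kappa\|v\|,\qquad\|\varphi\|<\kappa\|B^*\psi\|.$$
As $D(A^*)$ is dense, we may perturb $\psi$ so that also $\langle v,\psi\rangle\ne0$.

The conditions $Kv=u$ and $K^*B^*\psi=\varphi$ prescribe one column and one row of $K$. They agree on the common entry, because $\langle u,B^*\psi\rangle=\langle v,\varphi\rangle$. Parrott's theorem [12] states that such data can be completed to an operator whose norm is the larger of the norms of the column and the row. We obtain $\|K\|<\kappa$. Compressing $K$ to an operator from $\operatorname{span}(v,\varphi)$ to $\operatorname{span}(u,B^*\psi)$, we may take it of finite rank.

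Now $v$ and $\psi$ are right and left eigenvectors of $A+BK$ at $\zeta$. Since they are not orthogonal, $A+BK\cong Z_\zeta\oplus\zeta$, where the last summand acts on $\mathbb C$. By Lemma 2(a), we obtain $Z_\zeta\oplus z$ for every $z$ in a small closed disc centered at $\zeta$. The gains are bounded by a constant less than $\kappa$, and the similarities and their inverses are uniformly bounded.

Finitely many of the corresponding open discs cover $\Gamma$. Let $K_1,\dots,K_n$ be the finite rank feedbacks attached to their centers.

*Step 3: connecting the other eigenvalues.* Consider the compact set
$$\Sigma=\Gamma\cup\bigcup_{i=1}^n\ \bigcup_{0\le t\le1}\big(\sigma(A+tBK_i)\cap\Pi\big).$$
We claim that every component of $\Sigma$ meets $\partial\Pi$. Otherwise there is a set $O$ as in (5) that meets $\Sigma$. It contains no point of $\sigma(A)$, because such a point is joined to $\partial\Pi$ within $\Gamma$. On $\partial O$ we have $\|R(z)B\|<1/\kappa_0$. By the maximum principle this also holds in $O$, so $O\cap\Gamma=\emptyset$. Finally, the Riesz projection of $A+tBK_i$ associated with $O$ vanishes at $t=0$, hence for all $t\in[0,1]$. Thus $O\cap\Sigma=\emptyset$, a contradiction.

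*Step 4: discs covering the rest of $\Sigma$.* Let $\zeta\in\Sigma\setminus\Gamma$. By Step 1, there are $i$ and $t$ such that $A+tBK_i\cong Z_\zeta\oplus J$, where $J$ is a triangular matrix with all diagonal entries equal to $\zeta$. By Lemma 2(a), there is $r>0$ such that we obtain $Z_\zeta\oplus J'$ whenever $\|J'-J\|\le r$, with uniform bounds as in Step 2.

Given $z$ with $|z-\zeta|\le r$, choose $z'\in\{\zeta-r/2,\zeta+r/2\}$ with $|z-z'|\ge r/2$. Let $J'$ be $J$ with its diagonal replaced by $(z,z',\dots,z')$. Then $J'\cong J''\oplus z$ with uniform bounds, where $J''$ is $J'$ without its first row and column. The matrix $J''$ takes at most two values, and its spectrum lies in the open disc $|z-\zeta|<r$.

Finitely many of these open discs cover the part of $\Sigma$ left uncovered in Step 2.

*Step 5: summing the copies.* Let $W$ be the union of all the selected open discs. We take their radii small enough that $\overline W\subset\{\operatorname{Re}z>\omega^*\}$. The discs are centered on $\Sigma$ and cover it, so Step 3 gives property 1.

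For each $z\in\overline W$ we have found a feedback $K_z$ with $A+BK_z\cong Z^z\oplus z$. The similarities and their inverses are uniformly bounded, and $\sup_z\|K_z\|<\kappa$. Moreover $Z^z$ ranges over a *finite* set of operators, each satisfying $\sigma(Z^z)\cap\Pi\subset W$.

Let $(z_j)$ be a dense sequence in $\overline W$ in which every term occurs infinitely often. Use the feedback $\bigoplus_jK_{z_j}$. Then properties 2 and 3 hold with $Z=\bigoplus_jZ^{z_j}$ and $N=\operatorname{diag}(z_j)$.

In the $j$-th copy, the scalar coordinate is $\langle\cdot,\psi_j\rangle$, where $\inf_j\|\psi_j\|>0$ and
$$(\bar z_j-A^*)\psi_j=K_{z_j}^*B^*\psi_j.$$
By (6), $\inf_j\|B^*\psi_j\|>0$. Hence $B_1:(u_j)\mapsto(\langle u_j,B^*\psi_j\rangle)$ is onto. ∎

### 2.4 Removing the spectrum

**Proposition 2.** *The system $(Z\oplus N,(B_0,B_1))$ of Proposition 1 admits feedbacks of arbitrarily small gain for which the closed loop has spectrum in $\{\operatorname{Re}z\le\omega_0\}$.*

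We first cut the spectrum of $Z$ along $\partial\Pi$, using a part of the summand $N$ as the state of a dynamic compensator. This separates a bounded operator, to which the following theorem applies.

**Theorem** (Apostol, Foiaş and Voiculescu [2]). *A bounded operator $Q$ on a separable infinite-dimensional complex Hilbert space is a norm limit of nilpotent operators if and only if its spectrum and its essential spectrum are connected and contain $0$, and $Q-z$ has index $0$ whenever it is semi-Fredholm.*

*Proof of Proposition 2.* We use Lemmas 3 and 4 of the appendix.

*Step 1: a frequency dependent perturbation.* We construct a continuous map $k:\partial\Pi\to L(X_0)$, with compact support in $W$, such that $z-Z-k(z)$ is invertible for every $z\in\partial\Pi$.

Choose $\mu>0$ so large that $z-Z+\mu$ is invertible on $\partial\Pi$. The set $W\cap\partial\Pi$ is a finite union of disjoint open segments, and it contains the compact set $\sigma(Z)\cap\partial\Pi$. In each segment choose two points $\zeta_\pm$ such that the part of $\sigma(Z)$ in that segment lies strictly between them.

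By Lemma 3, there are paths of bounded operators $P$ from $0$ to $-\mu\,\mathrm{id}$ along which $\zeta_\pm-Z-P$ is invertible. By compactness, $z-Z-P$ remains invertible along these paths for $z$ near $\zeta_\pm$. Let $k$ run through the paths on two short segments adjacent to $\zeta_\pm$. Set $k=-\mu\,\mathrm{id}$ between these two segments, and $k=0$ elsewhere. By continuity and (A1), there is $M>0$ such that
$$\|(z-Z-k(z))^{-1}\|\le M\qquad\forall z\in\partial\Pi.\tag{7}$$

*Step 2: realizing $k$ with small operators.* Let $\varepsilon>0$ be small. Using a partition of unity, choose $\zeta_1,\dots,\zeta_p\in\operatorname{supp}k$ and continuous functions $\phi_i$, supported in $|z-\zeta_i|<\varepsilon$, such that
$$\Big\|k(z)-\sum_i\phi_i(z)k(\zeta_i)\Big\|\le\frac1{4M}\qquad\forall z\in\partial\Pi.$$
Given $\eta>0$, Lemma 4 provides matrices $J_i$ of sizes $n_i$ and vectors $g_i,h_i$. On $Y_1=\bigoplus_i\mathbb C^{n_i}\otimes X_0$, define
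$$J=\bigoplus_iJ_i\otimes\mathrm{id},\qquad Hx=(h_i\otimes x)_i,\qquad G(a_i\otimes x_i)_i=\sum_i(g_i^*a_i)\,k(\zeta_i)x_i.$$
Then $J$ has no spectrum on $\partial\Pi$, and
$$G(z-J)^{-1}H=\sum_i\big(g_i^*(z-J_i)^{-1}h_i\big)k(\zeta_i).$$
For fixed $\varepsilon$, we have $\|G\|+\|H\|=O(\eta)$. For $\eta$ small,
$$\|G(z-J)^{-1}H-k(z)\|\le\frac1{2M}\qquad\forall z\in\partial\Pi.\tag{8}$$

Choose eigenvalues $\nu_i$ of $N$ with $|\nu_i-\zeta_i|<\varepsilon$. Identify the spaces $\mathbb C^{n_i}\otimes X_0$ with mutually orthogonal subspaces of the eigenspaces $\ker(N-\nu_i)$, leaving an infinite-dimensional part of each eigenspace unused. Let $N^\sharp$ be the restriction of $N$ to $Y_1^\perp$. It still has property 2, and $N'=J\oplus N^\sharp$ satisfies $\|N'-N\|\le2\varepsilon$.

Extend $G$ by zero on $Y_1^\perp$ and apply Lemma 2(b). Taking first $\varepsilon$ and then $\eta$ small, we obtain a feedback of arbitrarily small gain whose closed loop is similar to
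$$Z_1\oplus N^\sharp,\qquad Z_1=\begin{pmatrix}Z+E&G\\H&J\end{pmatrix},\qquad\|E\|=O(\eta).$$

*Step 3: the spectrum of $Z_1$.* For $z\in\partial\Pi$, the Schur complement of $z-J$ in $z-Z_1$ is
$$z-Z-E-G(z-J)^{-1}H.$$
By (7) and (8), it is invertible when $\eta$ is small. Hence $\sigma(Z_1)\cap\partial\Pi=\emptyset$.

Moreover, $Z_1$ is a perturbation of norm at most $\varepsilon+O(\eta)$ of $Z\oplus\bigoplus_i\zeta_i\,\mathrm{id}$. The resolvent of the latter operator is bounded on $\Pi\setminus W$, independently of $\varepsilon$ and $\eta$. This follows from property 3, from (A1), and from $\zeta_i\in\operatorname{supp}k$. Hence $\sigma(Z_1)\cap\Pi\subset W$ when $\varepsilon$, and then $\eta$, are small.

The Riesz decomposition now gives $Z_1\cong Z_-\oplus Z_+$, where $\sigma(Z_-)\subset\{\operatorname{Re}z<\omega_0\}$, and $Z_+$ is bounded with $\sigma(Z_+)\subset W$. From here on, this feedback and these similarities are fixed.

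*Step 4: collapsing the bounded part.* The bounded operator $Q=Z_+\oplus N^\sharp$ has spectrum $\overline W$. For $z\in\overline W$, the operator $Q-z$ is not semi-Fredholm, because $N^\sharp-z$ is not.

Decompose $Q\cong\bigoplus_lQ_l$ according to the finitely many components of $\overline W$. By property 1, we can choose $\lambda_l\in\sigma(Q_l)\cap\partial\Pi$. By the theorem quoted above, each $Q_l-\lambda_l$ is a limit of nilpotent operators. So there are operators $Q'$ arbitrarily close to $Q$ with $\sigma(Q')\subset\partial\Pi$. By Lemma 2(a), one more arbitrarily small feedback makes the closed loop similar to $Z_-\oplus Q'$. ∎

### 2.5 Conclusion

*Proof of Theorem 2.* The first item implies the second by [14] and Theorem 1.

Conversely, assume the second item. Then $\omega>\omega^*$ by [14]. If $\sigma(A)\cap\Pi_\omega=\emptyset$, take $K=0$. Otherwise choose $m(\omega)<\kappa'<\kappa''<\kappa$. By Lemma 1, there is $r\in(0,\omega-\omega^*)$ such that $\gamma<\kappa''$ on the $r$-neighborhood of the compact set $\{z\in\Pi_\omega\mid\gamma(z)\le\kappa'\}$.

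Take $\omega_0\in(\omega-r,\omega)$ so close to $\omega$ that $\sigma(A)\cap\Pi_{\omega_0}$ lies in the $r$-neighborhood of $\sigma(A)\cap\Pi_\omega$. Adding a short segment at each end of the paths in (4), we find $m(\omega_0)\le\kappa''<\kappa$. By Propositions 1 and 2, there is a feedback $K$ such that
$$\|K\|<\kappa,\qquad\sigma(A^{(\infty)}+B^{(\infty)}K)\cap\Pi_\omega=\emptyset.\tag{9}$$

It remains to return to one copy. We use Voiculescu's theorem [15] in the following form: if a separable unital $C^*$-algebra of operators on $X$ contains no nonzero compact operator, then there are unitaries $V_n:X^{(\infty)}\to X$ such that $\|V_nQ^{(\infty)}V_n^*-Q\|\to0$ for every $Q$ in the algebra. By (A2), this applies to an algebra containing $R(z_0)$ and $D=(BB^*)^{1/2}$.

The polar decomposition gives a partial isometry $\Theta$ with $B=D\Theta$ and $D=B\Theta^*$. Set
$$K_n=\Theta^*V_n\Theta^{(\infty)}KV_n^*,\qquad P_n=V_nB^{(\infty)}KV_n^*,\qquad R_n=V_nR(z_0)^{(\infty)}V_n^*.$$
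Then $\|K_n\|\le\|K\|$, $\|BK_n-P_n\|\to0$ and $\|R_n-R(z_0)\|\to0$. Therefore, uniformly for bounded $z$,
$$(z-A-BK_n)R(z_0)=\mathrm{id}+(z-z_0-P_n)R_n+o(1).$$
The operator $\mathrm{id}+(z-z_0-P_n)R_n$ is unitarily equivalent to $(z-A^{(\infty)}-B^{(\infty)}K)R(z_0)^{(\infty)}$. By (9), it is invertible, with an inverse bounded uniformly in $n$ on compact subsets of $\Pi_\omega$.

So $z-A-BK_n$ is invertible on any given compact subset of $\Pi_\omega$ when $n$ is large. Outside a fixed compact subset of $\Pi_\omega$, it is invertible for every $n$, by (A1). Hence $\sigma(A+BK_n)\cap\Pi_\omega=\emptyset$ for large $n$, and (A1) gives $\omega_{K_n}<\omega$. This proves the equivalence, and the two formulas follow from it. ∎

## A Appendix: two auxiliary lemmas

**Lemma 3.** *Let $Z$ be a closed operator on a complex Hilbert space $X_0$, and let $\zeta\notin\sigma(Z)$. The set $\mathcal G$ of all $P\in L(X_0)$ such that $\zeta-Z-P$ is invertible is path connected.*

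*Proof.* With $R=(\zeta-Z)^{-1}$, we have $P\in\mathcal G$ if and only if $\mathrm{id}-PR$ is invertible. For $\delta>0$, let $p$ be the spectral projection of $R^*R$ for $(\delta^2,+\infty)$. Set $R^+=f(R^*R)R^*$, where $f(s)=1/s$ for $s>\delta^2$ and $f(s)=0$ otherwise. Then $R^+R=p$ and $\|R-Rp\|\le\delta$.

Let $P\in\mathcal G$. For $\delta$ small, the segment from $P$ to $PRR^+$ lies in $\mathcal G$, because $\|PR-PRR^+R\|\le\delta\|P\|$.

For $Q\in L(X_0)$, we have $QR^+\in\mathcal G$ if and only if $\mathrm{id}-Qp$ is invertible. This operator is block triangular, so it is invertible if and only if $\mathrm{id}-pQp$ is invertible on $pX_0$. The invertible operators on a complex Hilbert space form a path connected group. Hence $Q=PR$ can be joined to $Q=0$ while keeping $QR^+$ in $\mathcal G$. ∎

**Lemma 4.** *Let $\Lambda$ be a vertical line, $\zeta\in\Lambda$ and $\varepsilon,\eta>0$. Let $\phi$ be continuous on $\Lambda$, with support in $|z-\zeta|<\varepsilon$. There are a matrix $J$ with no eigenvalue on $\Lambda$ and vectors $g,h$ such that*
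$$\|J-\zeta\|\le\varepsilon,\qquad\|g\|,\|h\|\le\eta,\qquad\sup_{z\in\Lambda}|g^*(z-J)^{-1}h-\phi(z)|\le\eta.$$

*Proof.* By an affine change of variable, we may assume that $\zeta=0$ and $\varepsilon=1$. The set $\mathcal K=\Lambda\cup\{|z|\ge1\}\cup\{\infty\}$ is compact in the Riemann sphere, and its complement has two components. Extended by zero, $\phi$ is continuous on $\mathcal K$ and holomorphic in its interior.

By Mergelyan's theorem for compact sets with finitely many complementary components [8, Chapter II], such a function is a uniform limit on $\mathcal K$ of rational functions with poles off $\mathcal K$. Subtracting the value at infinity, we find for every $\delta>0$ such a rational function $r$ with $r(\infty)=0$ and $|r-\phi|\le\delta$ on $\mathcal K$.

Write $r(z)=\sum_{n\ge0}h_nz^{-n-1}$ for $|z|\ge1$. By Parseval's identity, $h=(h_n)\in\ell^2$ has norm at most $\delta$. Since $r$ is rational, the orbit of $h$ under the backward shift spans a finite-dimensional space. Let $J$ be the restriction of the backward shift to that space, and let $g$ be the orthogonal projection onto it of $(1,0,0,\dots)$. Then $\|J\|\le1$, $\|g\|\le1$ and $r(z)=g^*(z-J)^{-1}h$.

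This realization is minimal, because $h$ is cyclic and $g^*J^nx=x_n$ for every $x$ in the space. So the eigenvalues of $J$ are poles of $r$, and none lies on $\Lambda$. Finally, replace $(g,h)$ with $(\sqrt\delta\,g,h/\sqrt\delta)$ and take $\delta$ small. ∎

## References

[1] C. Apostol, L. A. Fialkow, D. A. Herrero, D. Voiculescu, *Approximation of Hilbert space operators, Vol. II*, Pitman, 1984.

[2] C. Apostol, C. Foiaş, D. Voiculescu, On the norm-closure of nilpotents. II, *Rev. Roumaine Math. Pures Appl.* 19 (1974).

[3] C. Apostol, B. B. Morrel, On uniform approximation of operators by simple models, *Indiana Univ. Math. J.* 26 (1977).

[4] B. Bamieh, F. Paganini, M. A. Dahleh, Distributed control of spatially invariant systems, *IEEE Trans. Automat. Control* 47 (2002).

[5] V. Blondel, J. N. Tsitsiklis, NP-hardness of some linear control design problems, *SIAM J. Control Optim.* 35 (1997).

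[6] K.-J. Engel, R. Nagel, *One-parameter semigroups for linear evolution equations*, Springer, 2000.

[7] E. Gallestey, D. Hinrichsen, A. J. Pritchard, Spectral value sets of closed linear operators, *Proc. R. Soc. Lond. A* 456 (2000).

[8] T. W. Gamelin, *Uniform algebras*, Prentice-Hall, 1969.

[9] S. Huang, G. Wang, M. Wang, Characterizations of stabilizable sets for some parabolic equations in $\mathbb R^n$, arXiv:2006.10446.

[10] H. Liu, G. Wang, Y. Xu, H. Yu, Characterizations of complete stabilizability, arXiv:2012.07253.

[11] Y. Ma, G. Wang, H. Yu, Feedback law to stabilize linear infinite-dimensional systems, arXiv:2201.06803.

[12] S. Parrott, On a quotient norm and the Sz.-Nagy–Foiaş lifting theorem, *J. Funct. Anal.* 30 (1978).

[13] C. Quan, G. Wang, Endpoint asymptotics of optimal stabilization prefactors, arXiv:2609.05863.

[14] E. Trélat, G. Wang, Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, *Pure Appl. Anal.* 2 (2020); arXiv:1811.01543.

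[15] D. Voiculescu, A non-commutative Weyl–von Neumann theorem, *Rev. Roumaine Math. Pures Appl.* 21 (1976).

[16] S. Xiang, Quantitative rapid and finite time stabilization of the heat equation, arXiv:2010.04696.
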